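# Exact Synthesis of Discrete-Time Interval Observers with Injection Feedback or a Constant Coordinate Transformation is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of synthesizing the interval observers of Tahir and Açıkmeşe is studied. The observer is required to work for every nonlinearity within given Jacobian bounds. With neither injection feedback nor a coordinate transformation, its existence is decided exactly by a linear program. With either one, existence is strongly NP-hard, and the largest admissible Jacobian bound for n states cannot be approximated in polynomial time within any factor 2^(n^c) unless P = NP. For constant, square coordinate transformations, existence is NP-hard even for stable linear systems with one output. This follows from an exact arithmetic criterion for linear systems whose unobservable eigenvalues lie near certain roots of unity of odd order.

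## I. Introduction

An interval observer (IO) computes guaranteed upper and lower bounds on the state of a system. Its errors must be both positive and stable, and an output feedback gain alone often cannot achieve this. The usual remedy is a change of coordinates [2], [3], [4]. Additional gains have also been introduced [5], [7].

For nonlinear discrete-time systems (NDTs) with bounded Jacobians, Tahir and Açıkmeşe [1] proposed to inject the output into the argument of the nonlinearity. They compute the gains from semidefinite programs and compare designs by the largest Jacobian bound for which a program is feasible. These programs are only sufficient. Moreover, when a transformation is needed, it is fixed together with the linear gain before the program is solved, so the procedure involves trial and error. Later designs also use semidefinite or mixed-integer programs [6], [7], and it is noted in [7] that the available methods cannot design the transformation and the gains together.

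This paper asks whether a better algorithm could remove these limitations. Can the largest Jacobian bound that the observers of [1] tolerate be computed efficiently, or at least approximated?

Hardness results are known for output feedback control [8], [9] and for positive systems. The closest are the NP-hardness of the real nonnegative inverse eigenvalue problem [10] and the ∃ℝ-completeness of finding a similarity that makes a minimal realization positive [11]. In those two problems the entire spectrum is prescribed and the matrices must be nonnegative. They do not settle IO synthesis, where the gain moves every observable eigenvalue and the coupling terms permit negative entries. The complexity of the synthesis problems in [1] appears not to have been studied.

The contributions are the following.

i. Without injection feedback and in the given coordinates, a linear program is shown to be necessary and sufficient.

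ii. With injection feedback, synthesis is shown to be NP-hard, even if the linear part is already nonnegative and stable.

iii. For a class of lightly damped linear systems, a constant transformation is shown to exist exactly when a divisibility problem has a small enough solution.

iv. The joint choice of a constant, square transformation and the gain is shown to be NP-hard for linear single-output systems. For observable single-output NDTs, the largest Jacobian bound is shown to be NP-hard to approximate, as it is in case ii.

The systems and objectives are described in §II, and the observers in §III. §IV treats synthesis in the given coordinates, and §V treats synthesis with a transformation. Examples are worked in §VI.

### A. Notation

Inequalities and absolute values of vectors and matrices are entrywise. Write $A^\oplus=\max\{A,0\}$ and $A^\ominus=A^\oplus-A$. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. A matrix is Schur if its spectral radius $\rho$ is less than one. Let $\zeta_q=e^{2\pi\mathrm i/q}$.

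Inputs to decision problems are rational. A problem is strongly NP-hard if it remains NP-hard when all numerators and denominators are polynomially bounded. A number $\alpha$ is approximated within a factor $\varphi$ by any number in $[\alpha/\varphi,\varphi\alpha]$.

## II. Preliminaries

### A. System Description

The NDTs have state $x\in\mathbb R^n$ and output $y\in\mathbb R^m$:

$$x[k+1]=Ax[k]+p(x[k])+w[k],\qquad y[k]=Cx[k].\tag{1}$$

**Assumption 1.** The map $p$ is differentiable, and $\underline D\le \partial p/\partial x\le\overline D$ everywhere, for given $\underline D\le0\le\overline D$.

**Assumption 2.** Known vectors bound the disturbance: $\underline w\le w[k]\le\overline w$ for all $k$.

A matrix $D$ is called *admissible* if $\underline D\le D\le\overline D$.

### B. Interval Observer Objectives

Let $z=Sx$, where $S\in\mathbb R^{n\times n}$ is constant and invertible, and let $U=S^{-1}$. For estimates $\overline z,\underline z$, define

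$$\xi=\begin{bmatrix}\overline z-z\\ z-\underline z\end{bmatrix},\qquad \Delta w=\begin{bmatrix}\overline w-w\\ w-\underline w\end{bmatrix}.$$

The objectives are those of [1].

1. **Positivity.** Every solution with $\xi[0]\ge0$ remains nonnegative.
2. **Input-to-state stability (ISS).** The error $\xi$ is ISS with respect to $\Delta w$.

### C. Useful Results

The first fact is standard in the theory of nonnegative matrices.

**Lemma 1.** A matrix $B\ge0$ is Schur if and only if $Br<r$ for some $r>0$. In that case, every $B'$ with $0\le B'\le B$ is Schur.

The reductions start from two NP-complete problems: satisfiability with three literals per clause (3SAT), and vertex cover in simple graphs of maximum degree three [17].

One result on primes is also used. By [18], the interval $[y-y^{0.525},y]$ contains a prime for all sufficiently large $y$. Consequently, there is a constant $y_0$ such that

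$$(y,\;y+y^{0.6}]\ \text{ contains a prime for all } y\ge y_0.\tag{2}$$

## III. Interval Observers Under Consideration

With the time index of the right-hand sides suppressed, the IO of [1] is

$$\begin{aligned}
\overline z[k+1]&=S(A-\Lambda C)U\overline z+S\Lambda y+Sp\big((I-HC)U\overline z+Hy\big)+Q(\overline z-\underline z)+S^\oplus\overline w-S^\ominus\underline w,\\
\underline z[k+1]&=S(A-\Lambda C)U\underline z+S\Lambda y+Sp\big((I-HC)U\underline z+Hy\big)+Q(\underline z-\overline z)+S^\oplus\underline w-S^\ominus\overline w.
\end{aligned}\tag{3}$$

Here $\Lambda$ is the linear gain and $H$ is the injection gain. The two coupling matrices of [1] enter only through their sum, which is denoted by $Q$. When $S=I$, the gains $\Lambda,H$ are written $L,K$.

**Problem 1.** Given $A,C,\underline D,\overline D$, find $L,K,Q$ such that (3) with $S=I$ meets both objectives for every $p$ and $w$ satisfying Assumptions 1 and 2, whatever the disturbance bounds.

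**Problem 2.** Do the same with $S,\Lambda,H,Q$ all free.

The programs in [1] use $p$ only through its Jacobian bounds, so their solutions solve these problems.

Following [1, Table I], fix a pattern $\tilde D\ge0$ and set $\overline D=-\underline D=\alpha\tilde D$. Let $\alpha_1^*$ and $\alpha_2^*$ be the suprema of the $\alpha$ for which Problems 1 and 2, respectively, are solvable.

Define

$$X(D)=S\big(A-\Lambda C+D(I-HC)\big)U.$$

**Lemma 2.** If (3) solves Problem 1 or 2, then for all admissible $D$,

$$Q\ge0,\qquad X(D)+Q\ge0,\tag{4}$$

and $X(D)+2Q$ and $|X(D)|$ are Schur. Conversely, (3) solves the problem if (4) holds and a single vector $r>0$ satisfies $(X(D)+2Q)r<r$ for all admissible $D$.

*Proof.* Note that $x=(I-HC)Uz+Hy$. Applying the mean-value theorem to each component of $p$ gives admissible $D_1[k],D_2[k]$ with

$$\xi[k+1]=\begin{bmatrix}X(D_1[k])+Q&Q\\ Q&X(D_2[k])+Q\end{bmatrix}\xi[k]+\begin{bmatrix}S^\oplus&S^\ominus\\ S^\ominus&S^\oplus\end{bmatrix}\Delta w[k].\tag{5}$$

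For necessity, take $p(x)=Dx$ and $\underline w=\overline w=0$. Then (5) is linear with $D_1=D_2=D$, so positivity gives (4). Errors whose two halves are equal evolve under $X(D)+2Q$, which must therefore be Schur. By (4), $|X(D)|\le X(D)+2Q$, so $|X(D)|$ is Schur too.

For sufficiency, (4) makes both matrices in (5) nonnegative. The admissible set is compact, so the first matrix is a uniform contraction in the maximum norm weighted by $(r,r)$. This gives ISS. ∎

## IV. Complexity of Interval Observer Synthesis

In this section $S=I$. The case without injection feedback is settled first. The change of variables used for it is standard for positive systems; see, e.g., [16].

**Theorem 1.** Problem 1 has a solution with $K=0$ if and only if

$$B(L)=|A-LC+\underline D|+\overline D-\underline D$$

is Schur for some $L$. This holds if and only if the following linear program in $\ell\in\mathbb R^n$, $Y$ and $Z$ is feasible:

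$$\ell\ge\mathbf 1,\qquad -Z\le \operatorname{diag}(\ell)(A+\underline D)-YC\le Z,\qquad \mathbf 1^\top Z+\ell^\top(\overline D-\underline D)\le \ell^\top-\mathbf 1^\top .$$

A solution is $L=\operatorname{diag}(\ell)^{-1}Y$ and $Q=(A-LC+\underline D)^\ominus$.

*Proof.* For $K=0$, condition (4) is equivalent to $Q\ge Q_0:=(A-LC+\underline D)^\ominus$. Also $X(\overline D)+2Q_0=B(L)$. Thus a solution makes $B(L)$ Schur, by Lemmas 1 and 2. Conversely, $X(D)+2Q_0\le B(L)$ for all admissible $D$, so the same lemmas give sufficiency.

Finally, $B(L)$ is Schur if and only if $\ell^\top B(L)<\ell^\top$ for some $\ell>0$. Scaling $\ell$ and setting $Y=\operatorname{diag}(\ell)L$ gives the program. ∎

The situation changes when $K$ is free. All components of $p$ share the same injected argument, and they may need it in incompatible forms.

**Theorem 2.** Problem 1 is strongly NP-hard. For every fixed integer $c\ge1$, it is NP-hard to approximate $\alpha_1^*$ within a factor $2^{n^c}$. Both assertions hold when $A$ is nonnegative and Schur, $C$ has entries in $\{0,\pm1\}$, and $\tilde D$ has entries in $\{0,1\}$.

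*Proof.* Consider a 3SAT formula with variables $\beta_1,\dots,\beta_\nu$ and $\mu$ clauses, and a rational $\delta\in(0,1/2]$. A system is constructed for which Problem 1 is solvable at $\alpha=1/2$ if the formula is satisfiable, and at no $\alpha\ge\delta$ otherwise. Taking $\delta=1/2$ then proves the first assertion, and taking $\delta=2^{-2n^c-2}$ proves the second.

*a) Construction.* There are $n=1+5\nu+3\mu$ states:

- one state $u$;
- five states $a_i,a_i',b_i,b_i',c_i$ for each variable;
- three states $s_{j1},s_{j2},s_{j3}$ for each clause, one for each literal.

The matrix $A$ copies $u$ into each of the $5\nu$ variable states. Its remaining rows are given by

$$u\leftarrow\frac1{\mu+\delta}\sum_j s_{j1},\qquad 
s_{jl}\leftarrow\begin{cases}(a_i+a_i')/2&\text{if the literal is }\beta_i,\\ (b_i+b_i')/2&\text{if the literal is }\neg\beta_i.\end{cases}$$

The outputs are

$$c_i-(a_i-a_i'),\qquad c_i-(b_i-b_i'),\qquad s_{j1}-s_{j2},\qquad s_{j1}-s_{j3}.$$

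Row $s_{jl}$ of $\tilde D$ has a one in column $c_i$, where $\beta_i$ is the variable of that literal. All other entries of $\tilde D$ vanish.

Fix $\gamma>1$ with $\gamma^2\mu<\mu+\delta$. Give $u$, the variable states and the clause states the weights $1$, $\gamma$ and $\gamma^2$. Lemma 1 then shows that $A$ is Schur. Write $M=I-KC$ and $N=A-LC$.

*b) Satisfiable formulas.* Fix a satisfying assignment, and let $\alpha=1/2$. Choose the gains as follows.

- Choose $K$ so that row $c_i$ of $M$ is $(e_{a_i}-e_{a_i'})^\top$ if $\beta_i$ is true, and $(e_{b_i}-e_{b_i'})^\top$ if it is false.
- Choose $L$, nonzero only in row $u$, so that this row of $N$ uses the state of a true literal of clause $j$ in place of $s_{j1}$.
- For each false literal, with variable $\beta_i$, let its row of $Q$ be half of row $c_i$ of $|M|$. Let all other rows of $Q$ be zero.

Condition (4) holds. Indeed, in the row of a clause state, $DM$ has two entries, each of modulus at most $1/2$. They are offset by $N$ if the literal is true, and by $Q$ if it is false.

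Let $r$ equal $1$ at $u$, $\gamma$ at the variable states, $\gamma^2$ at true literals, and $3\gamma^2$ at false literals. Then $DMr=0$ for all admissible $D$, and $(N+2Q)r<r$. By Lemma 2, Problem 1 is solved.

*c) Unsatisfiable formulas.* Suppose Problem 1 is solved for some $\alpha>0$, and put $R=\alpha\tilde D|M|$. Choosing the signs of $D$ in (4) separately for each entry gives $N+Q\ge R$. Hence $B=N+2Q$ satisfies

$$B\ge N,\qquad B\ge2R-N.$$

By Lemma 2 with $D=0$, the matrix $B$ is nonnegative and Schur. So $Br<r$ for some $r>0$, which is scaled so that $r_u=1$. For every $v\in\ker C$ with $|v|\le r$,

$$r>B\frac{r+v}2+B\frac{r-v}2\ \ge\ Nv+R(r-v)=Av+R(r-v).\tag{6}$$

Taking $v=e_u$ shows that $r>1$ at all variable states.

Fix $i$, and let

$$m_a=|M_{c_ia_i}|+|M_{c_ia_i'}|,\qquad m_b=|M_{c_ib_i}|+|M_{c_ib_i'}|,\qquad m_c=|M_{c_ic_i}|.$$

The next two vectors are supported on $(a_i,a_i',b_i,b_i',c_i)$ and belong to $\ker C$. Since $M$ fixes $(1,-1,1,-1,2)$, it follows that $m_a+m_b+2m_c\ge2$. Inserting $\pm(1,1,-1,-1,0)$ into (6) gives

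$$r_{s_{jl}}>\begin{cases}1+\alpha(2m_b+m_c)&\text{if the literal is }\beta_i,\\ 1+\alpha(2m_a+m_c)&\text{if the literal is }\neg\beta_i.\end{cases}$$

The two quantities in parentheses sum to at least $2$. Declare $\beta_i$ false if $2m_b+m_c\ge1$, and true otherwise. Then every false literal has $r_{s_{jl}}>1+\alpha$, and every literal has $r_{s_{jl}}>1$.

Since the formula is unsatisfiable, some clause has three false literals. Let $v$ equal $\min_l r_{s_{jl}}$ on the three states of each clause $j$, and zero elsewhere. Row $u$ of (6) gives $1>(\mu+\alpha)/(\mu+\delta)$. Hence $\alpha<\delta$. ∎

For $K=0$ one has $m_c=1$, so part c) gives $\alpha<\delta$ for satisfiable formulas as well. Injection feedback can therefore enlarge the admissible Jacobian bound by an arbitrarily large factor, but it is NP-hard to recognize when it does.

## V. Complexity of Synthesis with Coordinate Transformation

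The gain $\Lambda$ cannot move unobservable eigenvalues. If these lie near roots of unity, they force the transformed matrix to contain cycles of suitable lengths. The observable states are then available to complete those cycles.

For a finite set $\mathcal T$ of positive integers, call a list of positive integers a *cover* if every $q\in\mathcal T$ divides some member of the list. Let $\kappa(\mathcal T)$ be the smallest sum of a cover. Set

$$\epsilon=\frac1{16n^4},\qquad \eta=\frac{\epsilon}{4n}.$$

**Assumption 3.** The set $\mathcal T$ is nonempty and consists of odd integers between $3$ and $n$. For each $q\in\mathcal T$, the number $\lambda_q\in\mathbb C$ satisfies $|\lambda_q-(1-\epsilon)\zeta_q|\le\eta$.

Distinct roots of unity of orders at most $n$ are at least $4/n^2$ apart. The numbers $\lambda_q,\bar\lambda_q$ are therefore more than $1/n^2$ apart. They lie in the open unit disk, and $|\mathcal T|<n/2$.

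The link between roots of unity and cycles is classical [12], and it underlies dimension bounds for positive realizations [13]. The version needed here must allow negative entries and perturbations of inverse polynomial size, and it must handle many eigenvalues at once. Its proof samples one successor for each index, as in Wilson's algorithm [15].

**Lemma 3.** Let Assumption 3 hold. If $X\in\mathbb R^{n\times n}$ has every $\lambda_q$ as an eigenvalue and $|X|$ is Schur, then $\kappa(\mathcal T)\le n$.

*Proof.* By Lemma 1 and a diagonal similarity, it may be assumed that $|X|\mathbf 1\le\mathbf 1$.

Independently for each index $i$, draw a pair $(\phi(i),\sigma_i)$. It equals $(j,\operatorname{sgn}X_{ij})$ with probability $|X_{ij}|$, and $(i,0)$ with the remaining probability. Then $\mathbb E[\sigma_if_{\phi(i)}]=(Xf)_i$ for every $f\in\mathbb C^n$. The cycles of the map $\phi$ are disjoint, so their lengths sum to at most $n$. It suffices to show that, with positive probability, these lengths form a cover.

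Fix $q$ and write $\lambda=\lambda_q$, so that $|\lambda-\zeta_q|\le1/(10n^4)$. Choose an eigenvector $f$ and an index $i_0$ with $f_{i_0}=1=\max_i|f_i|$. Put $i_{l+1}=\phi(i_l)$, and let $T\le n$ be the first $l$ at which $i_l$ repeats an earlier index. Define

$$Y_l=\lambda^{-l}\sigma_{i_0}\cdots\sigma_{i_{l-1}}f_{i_l}\quad(l\le T),\qquad Y_l=Y_T\quad(l>T).$$

Before time $T$, each step uses a fresh draw. Hence $Y_l$ is a martingale with $Y_0=1$ and $|Y_l|\le|\lambda|^{-n}$. It follows that

$$\mathbb E|Y_n-1|^2\le|\lambda|^{-2n}-1\le\frac{0.4}{n^3}.$$

By Doob's maximal inequality, $\max_l|Y_l-1|<1/(2n)$ except with probability at most $1.6/n$. Since $|\mathcal T|<n/2$, there is an outcome in which this bound holds for all $q$ simultaneously.

In that outcome, let $k$ be the length of the cycle reached from $i_0$. Then $i_T=i_{T-k}$ and $Y_T\ne0$, so $\lambda^k=\pm Y_{T-k}/Y_T$. Thus $\lambda^k$ is within $1.2/n$ of $\pm1$, and $\zeta_q^k$ is within $1.3/n$ of $\pm1$. Therefore

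$$|\zeta_q^{2k}-1|\le 2.6/n<4/q.$$

Every $q$th root of unity other than $1$ is at distance at least $4/q$ from $1$. Hence $q$ divides $2k$. Since $q$ is odd, it divides $k$. ∎

**Lemma 4.** Let Assumption 3 hold, and suppose $\kappa(\mathcal T)\le n$. There is a normal $n\times n$ matrix $X\ge0$, with row and column sums at most $1-\epsilon/2$, that has every $\lambda_q$ as an eigenvalue. Its $n$ eigenvalues can be taken at least $\eta/(2n)$ apart.

*Proof.* Pad a cover with ones until its sum is $n$, and assign each $q$ to one member that it divides. For each member $k$, form the diagonal block

$$(1-\epsilon)\Sigma_k+\eta\mathbf 1\mathbf 1^\top+E_k .$$

Here $\Sigma_k$ is the cyclic shift. The real circulant $E_k$ has eigenvalue $d_j$ on the eigenvector of $\Sigma_k$ for $\zeta_k^j$, where $|d_j|\le\eta$ and $d_{-j}=\bar d_j$, with indices modulo $k$.

The entries of $E_k$ have modulus at most $\eta$, so the block is nonnegative. It is circulant, hence normal. Its row and column sums, and its eigenvalue for $j=0$, equal

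$$1-\epsilon+k\eta+d_0\le1-\epsilon/2.$$

Its other eigenvalues are $(1-\epsilon)\zeta_k^j+d_j$.

If $q$ is assigned to this block, set $d_{k/q}=\lambda_q-(1-\epsilon)\zeta_q$. Once this is done for all $q$, choose the remaining $d_j=d_{-j}$ in $[-\eta,\eta]$ successively. Each eigenvalue already fixed excludes an interval of length at most $\eta/n$, so a choice with the required separation remains. A nonreal eigenvalue chosen in this way is at least $2/n$ from its conjugate. ∎

These two lemmas give an exact existence criterion.

**Theorem 3.** Let $\underline D=\overline D=0$, and let Assumption 3 hold. Suppose the unobservable eigenvalues of $(A,C)$, counted with multiplicity, are $\lambda_q,\bar\lambda_q$ for $q\in\mathcal T$. The following are equivalent:

i. Problem 2 is solvable.

ii. $S(A-\Lambda C)U$ is nonnegative and Schur for some $S$ and $\Lambda$.

iii. $\kappa(\mathcal T)\le n$.

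*Proof.* Assertion ii implies i by Lemma 2 with $Q=0$. Assertion i implies iii by Lemmas 2 and 3, because $X(0)$ retains the unobservable eigenvalues.

If iii holds, take $X$ from Lemma 4. By pole placement, $\Lambda$ can be chosen so that $A-\Lambda C$ has the spectrum of $X$. The eigenvalues are distinct, so the two matrices are similar over $\mathbb R$. ∎

The dimension $n$ must remain polynomial in a reduction. It is therefore necessary to show that computing $\kappa$ is hard even for small integers. Related encodings of graphs by primes are used for unary automata [14]. Here a greedy unit-fraction expansion, in the manner of Sylvester, controls the costs.

**Lemma 5.** Given $n$ in unary and a nonempty set $\mathcal T$ of odd integers between $3$ and $n$, it is NP-hard to decide whether $\kappa(\mathcal T)\le n$.

*Proof.* Consider a simple graph with $g$ vertices and maximum degree three, and an integer $1\le s\le g$. The question is whether the graph has a vertex cover of size at most $s$. Let $P=\max\{P_0,g^6\}$, where $P_0$ is a sufficiently large absolute integer constant.

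*a) Primes whose reciprocals nearly sum to one.* Distinct odd primes $t_1,\dots,t_J$ are constructed with

$$0<\varrho:=1-\sum_i\frac1{t_i}\le\frac1{2P^2},\qquad \Pi:=\prod_it_i\le P^{O(1)}.\tag{7}$$

Begin with the odd primes up to $23$. Their remainder $\varrho$ lies between $0.001$ and $0.002$. While $\varrho>1/(2P^2)$, append the least prime $t>y:=1/\varrho$.

Bertrand's postulate gives $t<2y$. The new remainder $1/y-1/t$ is therefore positive and smaller than both $1/(2y)$ and $1/t$. So the primes increase, and $y\ge y_0$ after a bounded number of steps.

From then on, (2) shows that each step replaces $y$ by at least $y^{1.4}$. Every $y$ used is less than $2P^2$, so the logarithms of these $y$ sum to $O(\log P)$. Since $t<2y$, this proves (7).

*b) Construction.* Label each edge $e$ by a prime $p_e$. Give each vertex of degree less than three additional private labels, so that every vertex has exactly three labels. Take all labels distinct, different from the $t_i$, and in $[P,(1+1/(4g))P]$. By (2), this interval contains at least $P^{0.4}/(7g)-1$ primes. That exceeds the $3g+O(\log P)$ required.

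Let $x_v$ be the product of the labels of vertex $v$. Then

$$P^3\le x_v<(1+1/g)P^3,\qquad \varrho x_v\le P\le p_e.\tag{8}$$

Let $\mathcal T$ consist of all *vertex elements* $\Pi x_v/t_i$ and all *edge elements* $\Pi p_e$. They are odd, and none divides another. The elements of a vertex $v$ sum to $(1-\varrho)\Pi x_v$. Put $n_0=(1-\varrho)\Pi\sum_vx_v$. It will be shown that

$$\kappa(\mathcal T)=n_0+\varrho\Pi\min_{\mathcal V}\sum_{v\in\mathcal V}x_v,\tag{9}$$

where $\mathcal V$ ranges over the vertex covers.

For the upper bound, use $\Pi x_v$ for each $v\in\mathcal V$, and use the individual vertex elements for each $v\notin\mathcal V$.

*c) Simplifying a cover.* Let $k$ be a member of any cover. Let $\Pi'=\gcd(k,\Pi)$, and let $j$ be the number of labels dividing $k$. Then $k\ge\Pi'P^j$.

Each label belongs to at most two vertices, so at most $2j/3$ vertices have $x_v\mid k$. For each of them, the vertex elements that divide $k$ sum to at most $\Pi'x_v$. At most $j$ edge elements divide $k$, and none does unless $\Pi'=\Pi$. There are three cases.

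1. If $j\ge4$, the elements dividing $k$ sum to at most $4jP^3\Pi'\le\Pi'P^j\le k$. Replace $k$ by these elements.
2. If $j\le3$ and $x_v\mid k$ for some $v$, then $v$ is unique. If $\Pi'=\Pi$, replace $k$ by $\Pi x_v$. Otherwise at most one element divides $k$; replace $k$ by that element, if there is one, and delete $k$ if not.
3. If $j\le3$ and no $x_v$ divides $k$, only edge elements divide $k$. Their sum is at most $k$, because a sum of primes is at most their product. Replace $k$ by these elements.

These replacements preserve the cover and do not increase its sum.

*d) Lower bound.* The cover now consists of elements of $\mathcal T$ and of numbers $\Pi x_v$, for $v$ in some set $\mathcal V$. It must contain all vertex elements of each $v\notin\mathcal V$. It must also contain the element of each edge that $\mathcal V$ misses. Its sum is therefore at least

$$n_0+\varrho\Pi\sum_{v\in\mathcal V}x_v+\Pi\sum_{e\text{ missed}}p_e .$$

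By (8), adding an endpoint of a missed edge to $\mathcal V$ does not increase this expression. This proves (9).

Finally, $\varrho\Pi$ and $n_0$ are integers. Set

$$n=n_0+\varrho\Pi(s+1)P^3-1.$$

By (8) and (9), $\kappa(\mathcal T)\le n$ exactly when a vertex cover of size at most $s$ exists. Every element of $\mathcal T$ is at most $n_0\le n$. Also $n\le P^{O(1)}$, so the construction takes polynomial time. ∎

**Theorem 4.** Consider systems with a single output.

i. Problem 2 is strongly NP-hard, even when $\underline D=\overline D=0$ and $A$ is Schur. So is deciding whether $S(A-\Lambda C)U$ can be made nonnegative and Schur.

ii. For every fixed integer $c\ge1$, it is NP-hard to approximate $\alpha_2^*$ within a factor $2^{n^c}$, even when $(A,C)$ is observable and $\tilde D=\mathbf 1\mathbf 1^\top$. This remains true if $H=0$ is imposed.

*Proof.*

*a) Linear systems.* Take an instance $(\mathcal T,n)$ of Lemma 5. Compute numbers $\lambda_q$ that satisfy Assumption 3 and whose real and imaginary parts are integer multiples of $\eta=1/(64n^5)$. Let $A_u$ be block diagonal, with blocks

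$$\begin{bmatrix}\operatorname{Re}\lambda_q&-\operatorname{Im}\lambda_q\\ \operatorname{Im}\lambda_q&\operatorname{Re}\lambda_q\end{bmatrix},\qquad q\in\mathcal T.$$

Let $A_o$ be the upper shift matrix of order $d=n-2|\mathcal T|\ge1$. Set

$$A_0=\operatorname{blkdiag}(A_u,A_o),\qquad C=\begin{bmatrix}0&e_1^\top\end{bmatrix}.$$

Then $A_0$ is Schur, and the unobservable eigenvalues of $(A_0,C)$ are those of $A_u$. Theorem 3 proves assertion i.

*b) Observable systems.* For $\delta>0$, let $A=A_0+\delta e_n\mathbf 1^\top$. Suppose $Av=\lambda v$ and $Cv=0$. The shift structure forces the last $d$ entries of $v$ to vanish, and the last row then gives $\mathbf 1^\top v=0$. Each eigenvector of $A_u$ is a multiple of $(1,\pm\mathrm i)$ in a single block, so $v=0$. Hence $(A,C)$ is observable.

Suppose Problem 2 is solved at some $\alpha\ge\delta$. The matrix $D=-\delta e_n\mathbf 1^\top$ is admissible, and

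$$X(D)=S\big(A_0-(\Lambda+DH)C\big)U$$

has every $\lambda_q$ as an eigenvalue. Lemmas 2 and 3 give $\kappa(\mathcal T)\le n$. Therefore

$$\kappa(\mathcal T)>n\quad\Longrightarrow\quad\alpha_2^*\le\delta.\tag{10}$$

*c) A margin independent of $\delta$.* Suppose $\kappa(\mathcal T)\le n$, and take $X$ from Lemma 4. Choose $\Lambda$, nonzero only in its last $d$ entries, so that $A_0-\Lambda C$ has the spectrum of $X$.

This matrix has a matrix of left eigenvectors $W=\operatorname{blkdiag}(W_u,W_o)$. Here $W_u$ is unitary, and $W_o$ has rows $(\theta^{d-1},\dots,\theta,1)$, where $\theta$ ranges over the assigned eigenvalues. Clearly $\|W\|\le n$. The columns of $W_o^{-1}$ are coefficient vectors of Lagrange polynomials, so the separation in Lemma 4 gives $\|W^{-1}\|\le n(4n/\eta)^n$.

Let $F$ be a unitary eigenvector matrix of $X$, in the same order. Choose conjugate vectors for conjugate eigenvalues, and real vectors for real eigenvalues, in both $F$ and $W$. Then $S=FW$ is real, and

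$$S(A_0-\Lambda C)U=X,\qquad \|S\|\,\|U\|\le\chi:=n^2(4n/\eta)^n.$$

Put $\alpha_0=\epsilon/(16n^2\chi)$. Take $\alpha=\alpha_0$, $\delta\le\alpha_0$ and $H=0$. For admissible $D$, the entries of

$$X(D)-X=S(\delta e_n\mathbf 1^\top+D)U$$

have modulus at most $2n\chi\alpha_0$. So (4) holds with $Q=2n\chi\alpha_0\mathbf 1\mathbf 1^\top$. The row sums of $X(D)+2Q$ are at most

$$1-\epsilon/2+6n^2\chi\alpha_0<1.$$

By Lemma 2, $\alpha_2^*\ge\alpha_0$.

Now choose $\delta=2^{-2n^c-1}\alpha_0$, which has polynomially many bits. By (10), an approximation of $\alpha_2^*$ within $2^{n^c}$ decides whether $\kappa(\mathcal T)\le n$. ∎

Theorem 4 applies directly to the search left to the designer in [1]. Every $A_0$ above is Schur and has its diagonal entries in $(-1,1)$. It therefore passes the preliminary test [1, Assumption 3] with $S=I$ and $\Lambda=0$.

If $\kappa(\mathcal T)\le n$, the matrix of Lemma 4 has $\|X\|<1$. The program of [1, Corollary 1] for the linear system is then feasible for the corresponding $(\Lambda,S)$. It suffices to take identity Lyapunov and slack matrices, zero coupling, a decay parameter in $(\|X\|^2,1)$, and large multipliers. If $\kappa(\mathcal T)>n$, no choice is feasible, by Theorem 3. Deciding whether any $(\Lambda,S)$ makes that program feasible is thus NP-hard.

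The additional gain $N$ of [5], [7] does not remove the difficulty. The matrix $S((I-NC)A-\Lambda C)U$ also retains the unobservable eigenvalues, so Lemma 3 applies to it.

The hard linear instances are lightly damped, and this is essential. Suppose every unobservable eigenvalue satisfies $|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|<1$. Pole placement and the real Jordan form then make $|X(0)|$ Schur, and $Q=X(0)^\ominus$ solves the linear problem. Theorem 4 also says nothing about time-varying transformations, such as those of [3].

## VI. Examples

### A. Exact Limits With and Without Injection Feedback

Consider the system of [1, Table I], where $A=\operatorname{diag}(1,0)$ and $C=\begin{bmatrix}1&0\end{bmatrix}$.

For $K=0$, the gain $L$ can cancel the first column of $A-LC-\alpha\tilde D$, and it does not affect the second. By Theorem 1, the limit on $\alpha$ is $1/\rho(\tilde D\operatorname{diag}(2,3))$.

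For arbitrary $K$, one has $X(D)_{22}=D_{22}$. Lemma 2 requires $Q_{22}\ge\alpha\tilde D_{22}$, and hence $3\alpha\tilde D_{22}<1$. This condition is also sufficient: take $L=K=e_1$ and $Q=\alpha\tilde D\operatorname{diag}(0,1)$. The resulting limits are compared below with those reported in [1].

| $\tilde D$ | $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ | $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ | $\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ | $\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$ | $\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ | $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ |
|---|---|---|---|---|---|---|
| $K=0$, reported | 0.33 | 0.20 | 0.27 | 0.27 | 0.16 | 0.20 |
| $K=0$, exact | $1/\sqrt6$ | $1/(1+\sqrt7)$ | $1/2$ | $1/3$ | $2/(3+\sqrt{33})$ | $1/5$ |
| $K$ free, reported | 0.66 | 0.66 | 0.66 | 0.33 | 0.27 | 0.27 |
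| $K$ free, exact | $\infty$ | $\infty$ | $\infty$ | $1/3$ | $1/3$ | $1/3$ |

The semidefinite program can thus have a finite limit when the observer structure has none. By Theorem 2, no polynomial-time method closes this gap on all systems, unless P = NP.

### B. Oscillators Sharing a Cycle

Consider a linear system as in Theorem 3 with $\mathcal T=\{3,5\}$. It has four unobservable states, all stable. Since $\kappa(\mathcal T)=8$, an IO of the form (3) exists exactly when there are at least four observable states as well.

An optimal cover need not consist of members of $\mathcal T$. Let $\Pi$ be the product of the nine odd primes up to $29$, and let $\mathcal T$ consist of the numbers $\Pi/t$ for these primes $t$. Separate cycles need more than $1.03\,\Pi$ states, whereas one shared cycle needs only $\Pi$. The choice among such shared cycles is what encodes vertex cover in Lemma 5.

## VII. Conclusions

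For the observers of [1], required to work for all nonlinearities within the Jacobian bounds, Theorem 1 solves synthesis exactly when neither injection feedback nor a transformation is used. Theorems 2 and 4 show that either device makes exact synthesis NP-hard and the largest Jacobian bound NP-hard to approximate. Theorem 3 identifies the obstruction for a class of linear systems as a divisibility condition on the periods of the unobservable modes.

Three questions remain open: the complexity of the continuous-time problem, of finding $S$ when $\Lambda$ is fixed, and of synthesis when each component of $p$ has its own injection gain.
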